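# Polynomial-Size Approximate Descriptions of the Integer Knapsack Cover Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $PX$ be the convex hull of the nonnegative integer solutions of one cover constraint in $n$ variables, with no upper bounds. For every fixed $\delta\in(0,1]$ we construct, in polynomial time, a relaxation in the original variables that lies within $\ell_1$-distance $\delta$ of $PX$. It has $C(\delta)\,n^{O(1/\delta)}$ inequalities, however large the capacities and the demand are. We prove that the exponent must be $\Omega(1/\delta)$ in the worst case. The construction also gives polynomial-size relaxations with any fixed relative gap, for $PX$ and for the integer knapsack packing polytope without upper bounds. With two cover constraints, exponentially many inequalities can be necessary.

**Key words.** integer knapsack cover polyhedron, valid inequalities, approximate formulations, disjunctive programming

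**AMS subject classifications.** 90C10, 90C57

## 1. Introduction

This paper determines how well polynomially many inequalities can describe the integer knapsack cover polyhedron. Let $N=\{1,\dots,n\}$ be a set of items with positive integer capacities $c_1\le\dots\le c_n$, and let $b\ge c_n$ be an integer demand. We write
$$X=\{x\in\mathbb Z^n_+ : c\cdot x\ge b\},\qquad PX=\operatorname{conv}(X),\qquad z(\alpha)=\min_{x\in X}\alpha\cdot x. \tag{1}$$

The set $X$ occurs inside models for network design, facility location, vehicle routing and pallet design [10, 11, 15]. Inequalities for $PX$ can be added directly to such models. Their strength should hold for all objectives, since the other constraints of a model change the effective cost of each item.

Exact descriptions are known in special cases, such as divisible capacities (Pochet and Wolsey [11]) and two variables (see Agra and Constantino [1]). Even with two variables, a knapsack hull can have arbitrarily many facets [13]. Yaman [15] treats general capacities. She derives $O(n)$ lifted rounding inequalities and $O(n^2)$ lifted 2-partition inequalities, and reports that they speed up branch and bound considerably. She closes by observing that these families have polynomial size and that they miss some facets. This raises the question of how close any family of polynomial size can come to $PX$.

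Related questions have been studied mostly for 0/1 variables. Following a question of Van Vyve and Wolsey [14], Bienstock [4] gives a polynomial-size *extended* formulation of the 0/1 packing set for each fixed relative gap. Further extended formulations are due to Pritchard [12], who allows general integer variables, to Bazzi et al. [3], and to Grobben, Moura, and Yaman [7]. Bienstock and McClosky [5] ask whether additional variables can be avoided. Faenza and Sanità [6] prove that they cannot for the 0/1 knapsack polytope. Their general upper bound in the original space is exponential in $n$.

We show that the answer is positive when the variables have no upper bounds, even for an absolute measure of error. A *relaxation* is a polyhedron $R$ with $PX\subseteq R\subseteq\mathbb R^n_+$. Let $e_i$ be the $i$th unit vector. We say that

- $R$ has *distance* at most $\delta$ if $R+\delta e_n\subseteq PX$;
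- $R$ has *relative gap* at most $\varepsilon$ if $\min_{x\in R}\alpha\cdot x\ge(1-\varepsilon)z(\alpha)$ for all $\alpha\ge0$.

The polyhedron $PX$ is closed under increasing a coordinate and under moving mass to item $n$. The distance is therefore the Hausdorff distance in the $\ell_1$ norm. It remains informative when $b$ is much larger than $c_n$, where the cover constraint alone has a small relative gap.

**Theorem 1.** *For every $\delta\in(0,1]$ there is a constant $C(\delta)$ such that every set (1) has a relaxation with at most $C(\delta)\,n^{50/\delta+13}$ inequalities, distance at most $\delta$, and relative gap at most $\delta c_n/b$. For fixed $\delta$ it can be constructed in polynomial time.*

**Theorem 2.** *Let $p,m\ge1$ and $n\ge18p^2$ be integers. There is a set (1) with at most $n$ items, smallest capacity $1$, and demand $m+\frac12$ times the largest capacity, with the following property. Every relaxation with distance at most $\frac1{108p}$, or with relative gap at most $\frac1{108p(m+1)}$, needs at least $2^{-85p}(n/p^2)^{p/14}$ inequalities.*

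Thus, as $k$ grows, the best distance that $O(n^k)$ inequalities can guarantee is $\Theta(1/k)$. The same holds for the relative gap. These are results about size: our constant $C(\delta)$ is far too large for computation.

Several tools are borrowed. We use the monotonicity of coefficients observed in [15, Proposition 1] and partitions into consecutive items as in [11]. Grouping items by cost is standard in approximation schemes [8], and our inequalities are disjunctive cuts in the sense of Balas [2]. The main difficulty is that a solution may use arbitrarily many items, so rounding each cost to a fixed precision can cause an unbounded error. We show that either the cover constraint is already accurate, or the heavily used items of nonnegligible cost can be counted by a single integer.

Section 2 contains general results on partitions. Section 3 introduces the *profile inequalities*. Section 4 proves Theorem 1 and its counterpart for packing. Section 5 proves Theorem 2 and treats two constraints. Section 6 concludes.

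## 2. General results on partitions

In sections 2–4 we treat covering and packing together. The numbers $c_1\le\dots\le c_n$ and $b$ in (1) are either all positive or all negative, and $|c_i|\le|b|$. Let $\Delta=\max_i|c_i|$.

An objective $\alpha$ is *admissible* if $\alpha_i/c_i\ge0$ for all $i$. Its *price* $\rho(\alpha)$ is $\min_i\alpha_i/c_i$ in the positive case and $\max_i\alpha_i/c_i$ in the negative case. In both cases $\alpha\ge\rho(\alpha)c$, with equality in some coordinate. After dividing $c$ and $b$ by $\Delta$, we assume $\Delta=1$ unless stated otherwise.

**Lemma 1.** *Let $\alpha$ be admissible with price $1$, and let $\alpha_j=c_j$. Then $b\le z(\alpha)\le b+|c_j|$. Moreover, there is an admissible $\alpha'\le\alpha$ with*
$$z(\alpha')=z(\alpha),\qquad \alpha'_1\le\dots\le\alpha'_n,\qquad c_i\le\alpha'_i\le c_i+1\quad(i\in N).$$

*Proof.* The lower bound follows from $\alpha\ge c$. For the upper bound, use $\lceil b/c_j\rceil e_j$ in the positive case and $\lfloor b/c_j\rfloor e_j$ in the negative case.

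Replace each $\alpha_i$ by $\min_{l\ge i}\alpha_l$, which is at least $c_i$. This preserves $z$, because item $i$ can be exchanged for any item $l\ge i$. Then replace $\alpha_i$ by $\min\{\alpha_i,c_i+1\}$. A solution that uses an item changed in this second step costs at least $b+1$, so $z$ is again preserved. ∎

The next lemma says that, among objects of similar cost, only the total number needs to be an integer.

**Lemma 2.** *Let $\alpha\ge c$ and $\eta>0$, and let $N_0\subseteq N$ satisfy $|\alpha_i|\le\eta$ for $i\in N_0$. Let $G_1,\dots,G_q$ be finite nonempty subsets of $\mathbb Z^n_+$ such that $|\alpha\cdot v-\alpha\cdot v'|\le\eta$ whenever $v,v'$ lie in the same $G_k$. Put*
$$I=\{\mu\ge0:\mu c_i\le\alpha_i\text{ for all } i\in N_0\},\qquad \psi_k(\mu)=\min_{v\in G_k}(\alpha-\mu c)\cdot v .$$
*Then for every $y\in\mathbb Z^q_+$ some $\mu\in I$ satisfies $\mu b+\sum_k y_k\psi_k(\mu)\ge z(\alpha)-\eta$.*

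*Proof.* We may discard the groups with $y_k=0$. Consider the linear program that minimizes $\alpha\cdot x$ subject to
$$x=\sum_{i\in N_0}\xi_ie_i+\sum_k\sum_{v\in G_k}\xi_{kv}v,\qquad c\cdot x\ge b,\qquad \sum_{v\in G_k}\xi_{kv}=y_k,\qquad \xi\ge0 .$$
Its dual maximizes $\mu b+\sum_ky_k\psi_k(\mu)$ over $I$, which is a closed interval containing $1$. If the primal is infeasible, the dual is unbounded and we are done.

Otherwise take an optimal vertex $\xi$. It has at most $q+1$ positive entries, and at least one in each group. If it is fractional, then either one $\xi_i$ with $i\in N_0$ is fractional, or two entries of one group are. Round in the direction that does not decrease $c\cdot x$, preserving the group total in the second case. This gives a point of $X$ and raises the cost by at most $\eta$. ∎

We now turn such dual solutions into inequalities. Let $N_0,N_1,\dots,N_p$ be a partition of $N$ into *classes*. Choose $H\subseteq\{1,\dots,p\}$ and a positive integer $s_k$ for each $k\in H$. A *bundle* consists of $s_k$ units from class $k$.

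The *profile* $(y,M)$ of $x\in X$ records the leftover units and the number of bundles. Write $x(S)=\sum_{i\in S}x_i$. For $k\notin H\cup\{0\}$ let $y_k=x(N_k)$. For $k\in H$ write $x(N_k)=s_kM_k+y_k$ with integers $M_k$ and $0\le y_k<s_k$. Finally, let $M=\sum_{k\in H}M_k$.

A *certificate* is a vector $(\mu,\lambda_1,\dots,\lambda_p,\lambda_*)$ with $\mu\ge0$. Given finitely many certificates and a vector $\gamma\in\mathbb R^n$, let $\beta$ be the smallest vector such that $\beta\ge\gamma$ and, for every certificate,
$$\begin{aligned}
\beta_i&\ge\mu c_i &&(i\in N_0),\\
\beta_i&\ge\mu c_i+\lambda_k &&(i\in N_k,\ k\ge1),\\
\beta_i&\ge\mu c_i+\lambda_*/s_k &&(i\in N_k,\ k\in H).
\end{aligned}\tag{2}$$

**Proposition 1.** *Suppose that for every $x\in X$ with $\gamma\cdot x<\beta_0$, some certificate satisfies $\mu b+\sum_k\lambda_ky_k+\lambda_*M\ge\beta_0$, where $(y,M)$ is the profile of $x$. Then $\beta\cdot x\ge\beta_0$ is valid for $PX$.*

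*Proof.* If $\gamma\cdot x\ge\beta_0$, use $\beta\ge\gamma$. Otherwise take the certificate given for $x$. The sum $\sum_{i\in N_k}(\beta_i-\mu c_i)x_i$ is at least $0$ for $k=0$, at least $\lambda_ky_k+\lambda_*M_k$ for $k\in H$, and at least $\lambda_ky_k$ for the other $k$. Add these bounds to $\mu\,c\cdot x\ge\mu b$. ∎

*Example.* For the constraint $3x_1+4x_2\ge14$ of [15], take one class $N_1=\{1,2\}$, with $H=\{1\}$, $s_1=1$, $\gamma=0$ and $\beta_0=10$. The certificate $(1,-1,-1)$ handles $M\le4$, and $(0,2,2)$ handles $M\ge5$. We obtain the facet-defining inequality $2x_1+3x_2\ge10$.

## 3. Profile inequalities

We select a polynomial number of the inequalities of Proposition 1. Fix an integer $K\ge2$ and define
$$\eta=\frac1K,\quad D=(K^2)!,\quad \sigma=\frac1{6K^2D},\quad \tau=\frac{\sigma}{K^3},\quad B=\frac8\tau,\quad Y=3KB,\quad \kappa=\frac\eta Y .$$
These numbers depend only on $K$. The demand is *small* if $|b|<B$ and *large* otherwise. A *scheme* consists of the following four choices.

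**(S1) Partition and right-hand side.** Choose a partition of $N$ into intervals $N_0,\dots,N_p$, in any order, with $p<6K$. Only $N_0$ may be empty. Let $t_k=\max_{i\in N_k}c_i$ for $k\ge1$. Choose $\beta_0\in\{b,b+\eta,\dots,b+1\}$.

**(S2) Bundles and terms.** A *term* is a pair $(y,M)$ that is labeled *steep* or *flat*.

If the demand is small, let $H=\emptyset$ and $\varphi\equiv0$. For each $y\in\mathbb Z^p_+$ with $\|y\|_1\le Y$ there is one term $(y,0)$, whose label we choose. The *penalized* items are those $i\notin N_0$ with $|c_i|<\eta/2$.

If the demand is large, choose the following.

- A nonempty set $H$ and bundle sizes $s_k\le KD$. For $i\in N_k$ with $k\in H$ we write $s(i)=s_k$.
- An item $j$ in a class of $H$. Put $U=s(j)c_j$ and $\bar M=\lfloor b/U\rfloor+1$.
- A list $\mathcal B$ of at most $4K+3$ pairs $(i,\ell)$ that includes $(j,0)$. Here $i$ lies in a class of $H$ and $\ell\in\{0,\dots,2K\}$. Put
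$$\varphi(\mu)=\min_{(i,\ell)\in\mathcal B}\Big(\frac{\ell\eta}{\bar M}-(\mu-1)s(i)c_i\Big).$$
- For each $y\in\mathbb Z^p_+$ with $\|y\|_1\le B/4$, two consecutive integers $M^-_y,M^+_y$ in $[\bar M-B,\bar M]$, named so that $M^-_yU<M^+_yU$. The term $(y,M^-_y)$ is steep and the term $(y,M^+_y)$ is flat.

For a large demand, the penalized items are those in the classes outside $H\cup\{0\}$.

**(S3) Intercepts.** For each term $T=(y,M)$ and each $k\ge1$, choose $a^T_k\in\kappa\mathbb Z\cap[-1,2]$. Put
$$g_T(\mu)=\mu b+\sum_{k=1}^py_k(a_k^T-\mu t_k)+M\varphi(\mu).$$

**(S4) Largest slope.** Choose $\theta\ge1$ in one of three forms:

- $\theta=1$;
- $\theta=\min\{\mu\ge1:g_T(\mu)\ge\beta_0\}$ for some term $T$;
- $\theta=\ell\kappa/(t_k-c_i)$, where $k\ge1$, $i\in N_k$, $c_i<t_k$ and $\ell\in\{1,\dots,3/\kappa\}$.

For each term $T$, let $\mu_T$ be the largest $\mu$ with $g_T(\mu)\ge\beta_0$, taken in $[1,\theta]$ if $T$ is steep and in $[0,1]$ if $T$ is flat. We discard the scheme if some $\mu_T$ does not exist. Otherwise $T$ gives the certificate
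$$\mu=\mu_T,\qquad\lambda_k=a^T_k-\mu_Tt_k,\qquad\lambda_*=\varphi(\mu_T). \tag{3}$$
Let $\gamma_i=c_i+\tau$ for penalized items and $\gamma_i=c_i$ for the others. With $\beta$ defined by (2), we call $\beta\cdot x\ge\beta_0$ a *profile inequality of order $K$*.

**Proposition 2.** *Profile inequalities are valid for $PX$. There are at most $C_Kn^{10K+3}$ of order $K$, where $C_K$ depends only on $K$. For fixed $K$ they can be listed in polynomial time.*

*Proof.* Let $x\in X$ have profile $(y,M)$ and satisfy $\gamma\cdot x<\beta_0\le b+1$. Then $b\le c\cdot x<b+1$, and $x$ uses fewer than $1/\tau$ units of penalized items.

Suppose that the demand is small. Since $\sum_i|c_i|x_i\le B+1$, at most $2K(B+1)$ units have $|c_i|\ge\eta/2$. Hence $\|y\|_1\le1/\tau+2K(B+1)\le Y$. The certificate of the term $(y,0)$ is then as required in Proposition 1.

Suppose that the demand is large. Then $\|y\|_1\le1/\tau+6K^2D\le B/4$. If $(\mu-1)U\ge0$, the pair $(j,0)$ shows that $\varphi(\mu)\le0$. If $(\mu-1)U\le0$, then $\varphi(\mu)\ge0$, because all $c_i$ have the sign of $U$. Thus $\lambda_*U\le0$ for steep terms and $\lambda_*U\ge0$ for flat terms.

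Since $M$ is an integer, either $MU\le M^-_yU$ or $MU\ge M^+_yU$. In the first case the certificate of $(y,M_y^-)$ has $\lambda_*M\ge\lambda_*M^-_y$. In the second case the certificate of $(y,M_y^+)$ has $\lambda_*M\ge\lambda_*M^+_y$. Again Proposition 1 applies.

A scheme is specified by at most $6K-1$ cut points, at most $4K+3$ items in $\mathcal B$ (including $j$), at most one item in (S4), and further choices whose number is bounded in terms of $K$. For fixed $K$, each inequality is computed with $O(n)$ operations on rationals of polynomial length. ∎

## 4. The strength of profile inequalities

We state the main result of this section in the original units.

**Theorem 3.** *Let $c$ and $b$ be all positive or all negative, with $|c_i|\le|b|$. Let $R_K$ be defined by $x\ge0$, $c\cdot x\ge b$, and the profile inequalities of order $K\ge2$. For every admissible $\alpha$,*
$$\min_{x\in R_K}\alpha\cdot x\ \ge\ z(\alpha)-\frac5K\,\rho(\alpha)\Delta .$$

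If $\rho(\alpha)=0$, then $\alpha\ge0$ and $z(\alpha)=0$, and the claim is clear. Otherwise we scale so that $\Delta=\rho(\alpha)=1$, and we replace $\alpha$ by the vector $\alpha'$ of Lemma 1.

Write $z=z(\alpha)$ and $r_i=\alpha_i-c_i\in[0,1]$, and fix $j$ with $r_j=0$. If $z\le b+4\eta$, the constraint $c\cdot x\ge b$ proves the theorem. So we assume
$$z>b+4\eta. \tag{4}$$
By Lemma 1, this gives $|c_j|>4\eta$.

Call item $i$ *tight* if $r_i\le\tau$. For a large demand, (4) forces a gap among the capacities of small combinations of tight items.

**Lemma 3.** *Assume (4) and that the demand is large. Let $v,v'\in\mathbb Z^n_+$ be supported on tight items, with $\|v\|_1,\|v'\|_1\le K^2$. If $|c\cdot v-c\cdot v'|\le2\eta$, then $|c\cdot v-c\cdot v'|<\sigma$.*

*Proof.* Suppose that $d=c\cdot v'-c\cdot v$ lies in $[\sigma,2\eta]$. Let $L=1/\sigma$ and $x^\ell=(L-\ell)v+\ell v'$ for $\ell=0,\dots,L$. The values $c\cdot x^\ell$ increase in steps of $d$ across an interval of length $Ld\ge1\ge|c_j|$. This interval therefore contains $b-mc_j$ for some integer $m$. As $|c\cdot x^\ell|\le LK^2\le|b|$ for all $\ell$, we have $m\ge0$.

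Take the least $\ell$ with $c\cdot x^\ell\ge b-mc_j$. Then $x^\ell+me_j$ belongs to $X$ and costs at most $b+2\eta+LK^2\tau=b+3\eta$. This contradicts (4). ∎

**Lemma 4.** *Assume (4). The partition in (S1) and, for a large demand, the set $H$ and the sizes $s_k$ in (S2) can be chosen so that:*

(a) *$|\alpha_i|\le\eta$ on $N_0$, and $\alpha$ varies by at most $\eta$ on every other class;*

(b) *every penalized item has $r_i\ge\tau$;*

(c) *for a large demand, $j$ lies in a class of $H$, $s(j)=D$, and $|s(i)\alpha_i-Dc_j|\le\eta/2$ for every item $i$ in a class of $H$.*

*Proof.* Let $N_0=\{i:|\alpha_i|\le\eta\}$, and note that $j\notin N_0$. Divide the other items into the *bands*
$$\{i:\ell\eta<|\alpha_i|\le(\ell+1)\eta\},\qquad \ell=1,\dots,2K-1.$$
These sets are intervals, since $\alpha$ is monotone and does not change sign.

For a small demand, take the nonempty bands as classes. A penalized item has $|\alpha_i|>\eta$ and $|c_i|<\eta/2$, so $r_i>\eta/2\ge\tau$.

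For a large demand, consider a band that contains a tight item. Its *core* is the interval from its first to its last tight item. Split the band into its core and at most two other intervals. Leave the other nonempty bands whole, and let $H$ index the cores. There are fewer than $6K$ classes, and (a) and (b) hold.

The capacities of two tight items in a band differ by at most $\eta+\tau\le2\eta$. By Lemma 3 they differ by less than $\sigma$. Let $l$ be a tight item of a core $N_k$. The monotonicity of $\alpha$ gives
$$|\alpha_i-c_l|\le\sigma+\tau\le2\sigma\qquad(i\in N_k).$$

By Dirichlet's approximation theorem, there are integers $1\le q\le K$ and $q'\ge0$ with $|qc_l/c_j-q'|<1/K$. For the core that contains $j$ we take $l=j$ and $q=q'=1$. Since $|c_j|>4/K$, we have $q'\le K^2$. Lemma 3, applied to $qe_l$ and $q'e_j$, gives $|qc_l-q'c_j|<\sigma$. Also $q'\ge1$, because $|c_l|>\eta-\tau\ge\sigma$.

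Thus $s_k=qD/q'$ is a positive integer not exceeding $KD$. For $i\in N_k$,
$$|s_k\alpha_i-Dc_j|\le2\sigma s_k+\frac D{q'}\,\sigma\le3KD\sigma=\frac\eta2 .\qquad∎$$

*Proof of Theorem 3.* Choose $\beta_0\in b+\eta\mathbb Z$ with $z-5\eta<\beta_0\le z-4\eta$. This choice is allowed in (S1), by (4) and Lemma 1. We complete the choices of Lemma 4 to a scheme whose inequality has $\beta\le\alpha$. Then $\alpha\cdot x\ge\beta\cdot x\ge\beta_0$ on $R_K$, as required.

*Step 1: the terms.* Let $I$ be as in Lemma 2, and define
$$\psi_k(\mu)=\min_{i\in N_k}(\alpha_i-\mu c_i),\qquad \psi_*(\mu)=\min_i\big(s(i)r_i-(\mu-1)s(i)c_i\big).$$
The second minimum is over the items in the classes of $H$. For a small demand put $\psi_*\equiv0$. For $T=(y,M)$ let
$$h_T(\mu)=\mu b+\sum_ky_k\psi_k(\mu)+M\psi_*(\mu).$$

Apply Lemma 2 to the groups $\{e_i:i\in N_k\}$ and, for a large demand, to one further group consisting of all vectors $s(i)e_i$. Its hypotheses hold by Lemma 4(a) and (c). For all nonnegative integer $(y,M)$ we obtain
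$$h_T(\mu)\ge z-\eta\quad\text{for some }\mu\in I. \tag{5}$$
We choose the terms so that this $\mu$ can be taken on the correct side of $1$, that is, $\mu\ge1$ for steep terms and $\mu\le1$ for flat terms. For a small demand we simply label each term accordingly.

For a large demand, $U=Dc_j$ and $1\le|U|\le D$. Let $w_k$ be the capacity of an item that minimizes $r_i$ over $N_k$. Let $M^-_y$ and $M^+_y$ be the integer $\lfloor(b-w\cdot y)/U\rfloor$ and its successor, named so that
$$w\cdot y+M^-_yU\le b\le w\cdot y+M^+_yU .$$
The number $w\cdot y$ is zero or has the sign of $b$, and $|w\cdot y|\le B/4\le|b|/4$. Also $b/U\ge6$. Hence both integers lie in $[\bar M-B,\bar M]$, and both are at least $\bar M/2$.

Evaluating each minimum at a minimizer for $\mu=1$ gives
$$h_T(\mu)\le h_T(1)+(\mu-1)(b-w\cdot y-MU).$$
So $h_T(\mu)\le h_T(1)$ on the wrong side of $1$, and (5) holds on the correct side.

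*Step 2: the list $\mathcal B$.* For a small demand put $\hat\psi\equiv0$ and $I_*=\mathbb R$.

For a large demand, let $E_i$ be $s(i)r_i$ rounded down to a multiple of $\eta/\bar M$, and put
$$\hat\psi(\mu)=\min_i\big(E_i-(\mu-1)s(i)c_i\big).$$
Then $\psi_*-\eta/\bar M\le\hat\psi\le\psi_*$. Call $i$ *low* if $E_i\le2/\bar M$.

For each $\ell\le2K$, consider the items with $E_i=\ell\eta/\bar M$, if there are any. Put $(i,\ell)$ in $\mathcal B$ for one of them with the smallest $s(i)c_i$ and for one with the largest. Also include $(j,0)$. Then $\varphi$ is the minimum that defines $\hat\psi$, restricted to low items.

Let $I_*=\{\mu:\varphi(\mu)=\hat\psi(\mu)\}$. This is an interval containing $1$. Indeed, suppose that a low item attains $\hat\psi(\mu)$. Its affine function is at most that of any non-low item both at $\mu$ and at $1$, and hence everywhere in between.

*Step 3: a slope for each term.* Let $\hat h_T$ be $h_T$ with $\hat\psi$ in place of $\psi_*$, so that $\hat h_T\ge h_T-\eta$. By Step 1, some $\mu\in I$ on the correct side of $1$ has $\hat h_T(\mu)\ge z-2\eta$. Let $\mu^0_T$ be the one closest to $1$. We claim that
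$$\mu_T^0\in I\cap I_*. \tag{6}$$

This is clear if the demand is small or $\mu^0_T=1$. Otherwise $\hat h_T(\mu^0_T)=z-2\eta<b+1$. On a short segment from $\mu^0_T$ toward $1$, the minima in $\hat h_T$ are attained by fixed items $i_1,\dots,i_p$ and $i$. On that segment,
$$\hat h_T(\mu)=b+\sum_ky_kr_{i_k}+ME_i+(\mu-1)S$$
for a constant $S$. The function is smaller on the rest of the segment than at $\mu^0_T$, so $(\mu_T^0-1)S>0$. It follows that $ME_i<1$. Since $M\ge\bar M/2$, item $i$ is low, which proves (6).

*Step 4: the intercepts.* Let $\hat\alpha_i$ be $\alpha_i$ rounded down to a multiple of $\kappa$. Let $a^T_k$ be
$$\min_{i\in N_k}\big(\hat\alpha_i+\mu_T^0(t_k-c_i)\big)$$
rounded down to a multiple of $\kappa$. It lies in $[-1,2]$ and is at least $\psi_k(\mu^0_T)+\mu^0_Tt_k-2\kappa$. Since $\|y\|_1\le Y$,
$$g_T(\mu_T^0)\ge\hat h_T(\mu^0_T)-2\kappa Y\ge z-4\eta\ge\beta_0 .$$
So the following two conditions hold at $\mu=\mu^0_T$:
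$$g_T(\mu)\ge\beta_0, \tag{7}$$
$$a^T_k\le\hat\alpha_i+\mu(t_k-c_i)\qquad(k\ge1,\ i\in N_k). \tag{8}$$
Condition (7) defines a closed interval, because $g_T$ is concave and continuous. Condition (8) is preserved when $\mu$ increases.

*Step 5: the largest slope.* For a steep term $T$, let $\theta_T$ be the least $\mu\ge1$ that satisfies (7) and (8). Then $\theta_T\le\mu^0_T$. As the left endpoint of an intersection of intervals, $\theta_T$ has one of the forms in (S4). Let $\theta$ be the largest $\theta_T$, or $1$ if no term is steep. By (6), $[1,\theta]\subseteq I\cap I_*$.

The scheme is now complete. For a steep term, $\mu_T$ exists and lies in $[\theta_T,\theta]$. For a flat term, it exists and lies in $[\mu^0_T,1]$. In both cases $\mu_T$ belongs to $I\cap I_*$ and satisfies (8).

We finally check that $\alpha$ satisfies (2) for each certificate (3). The first line holds because $\mu_T\in I$. The second follows from (8) and $\hat\alpha\le\alpha$. The third holds because $\varphi(\mu_T)=\hat\psi(\mu_T)\le\psi_*(\mu_T)$. Also $\alpha\ge\gamma$ by Lemma 4(b). Hence $\beta\le\alpha$. ∎

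*Proof of Theorem 1.* Take $K=\lceil5/\delta\rceil$ and $R=R_K$. Proposition 2 gives the size and the running time. Let $x\in R$ and $\alpha\ge0$. Since $\rho(\alpha)c_n\le\alpha_n$, Theorem 3 gives $\alpha\cdot(x+\delta e_n)\ge z(\alpha)$. Every valid inequality for $PX$ has nonnegative coefficients, so $x+\delta e_n\in PX$. The bound on the relative gap follows from $z(\alpha)\ge\rho(\alpha)b$. ∎

By linear programming duality, each valid inequality follows from at most $n$ facet-defining ones. So for fixed $\delta$, polynomially many *facets* of $PX$ also define a relaxation with distance at most $\delta$.

The negative case of Theorem 3 answers the analogue of the question in [5] for variables without upper bounds.

**Corollary 1.** *Fix $\varepsilon\in(0,1]$, and let $0<w_i\le W$ be integers. In polynomial time one can list $O(n^{100/\varepsilon+13})$ valid inequalities for $\{x\in\mathbb Z^n_+:w\cdot x\le W\}$ such that, for every nonnegative profit vector, their linear programming bound is at most $1+\varepsilon$ times the integer optimum.*

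*Proof.* Apply Theorem 3 with $c=-w$, $b=-W$ and $K=\lceil10/\varepsilon\rceil$. If $\rho$ is the best ratio of profit to weight, the error is at most $\varepsilon\rho W/2$. Filling the knapsack with an item of that ratio earns at least $\rho W/2$. ∎

## 5. Lower bounds

We return to positive integer data, and the auxiliary notation of sections 3 and 4 is no longer in force. We construct many points that a good relaxation must exclude, and we show that one inequality excludes few of them. This strategy is also used in [6, 9].

*Proof of Theorem 2.* Put
$$Q=\lfloor n/(18p^2)\rfloor,\qquad L=6p,\qquad u=2pQ+1,\qquad b_0=Lu.$$
Then $b_0\le n$. Let $X_0$ be the cover set with demand $b_0$ and capacities $1,\dots,b_0-1$. We index its items by their capacities.

*The inequalities.* For $2p\le k<3p$, choose
$$\theta_k\in\{(k-2p)Q+1,\dots,(k-2p+1)Q\},$$
and put $\theta_{L-1-k}=u-1-\theta_k$. There are $Q^p$ choices of $\theta$, and each satisfies $0<\theta_{2p}\le\dots\le\theta_{4p-1}<u$.

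Call the items $t_k=ku+\theta_k$, for $2p\le k<4p$, *special*. Note that $t_k+t_{L-1-k}=b_0-1$. Let $f_{t_k}=3k+1$, and let $f_s=3\lceil s/u\rceil$ for every other item $s$. We claim that
$$f\cdot x\ge3L \tag{9}$$
is valid for $X_0$.

Let $x\in\mathbb Z_+^{b_0-1}$ violate (9). It uses at most two units of special items, since three of them cost more than $3L$. Its capacity is then at most $(L-1)u$ plus the sum of the $\theta_k$ over those units. If there are two, with indices $k$ and $l$, then $k+l\le L-1$, and so $\theta_k+\theta_l\le\theta_k+\theta_{L-1-k}<u$. In every case the capacity is less than $b_0$. This proves the claim.

*The points.* Let $\zeta=1/(18L)$ and
$$x^\theta=(1+\zeta)\Big(\frac{2L}3e_u+\frac1{3p}\sum_{k=2p}^{3p-1}\big(e_{t_k}+e_{b_0-1-t_k}\big)\Big).$$
Then
$$f\cdot x^\theta=(1+\zeta)\big(3L-\tfrac13\big)<3L-\tfrac16 . \tag{10}$$

*One inequality cuts off few points.* Take a valid inequality for $X_0$ that cuts off some $x^\theta$. Its coefficient vector $\alpha$ is nonnegative and has a positive minimum over $X_0$. Scale it so that this minimum is $1$.

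Let $F(s)$ be the least cost of covering a demand $s$, and let $J(t)=F(t+1)-F(t)\ge0$. For $t=t_k$ we have $\alpha_t\ge F(t)$ and $\alpha_{b_0-1-t}\ge1-F(t+1)$. Hence
$$\alpha_t+\alpha_{b_0-1-t}\ge1-J(t).$$

Write $L\alpha_u=1+\omega$, where $\omega\ge0$. Item $t$ is completed to a cover by $L-k$ units of item $u$, and item $b_0-1-t$ by $k+1$ units. Hence
$$\alpha_t+\alpha_{b_0-1-t}\ge2-(L+1)\alpha_u\ge1-\frac1L-2\omega .$$

The sum $\alpha_t+\alpha_{b_0-1-t}$ is therefore at least $1-2\omega-\min\{J(t),1/L\}$. When we substitute this into $\alpha\cdot x^\theta$, the terms in $\omega$ cancel:
$$\alpha\cdot x^\theta\ge(1+\zeta)\Big(1-\frac A3\Big),\qquad A=\frac1p\sum_{k=2p}^{3p-1}\min\Big\{J(t_k),\frac1L\Big\}.$$
If $x^\theta$ is cut off, then $\alpha\cdot x^\theta<1$, and so $A>3/(18L+1)>1/(7L)$.

Call $t\in\{0,\dots,b_0-1\}$ *heavy* if $J(t)>1/(14L)$. The values $J(t)$ sum to $1$, so fewer than $84p$ values of $t$ are heavy. If $x^\theta$ is cut off, the bound on $A$ shows that at least $q=\lceil p/14\rceil$ of $t_{2p},\dots,t_{3p-1}$ are heavy.

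For a uniformly random $\theta$, any $q$ given values all occur among these items with probability at most $Q^{-q}$. So the inequality cuts off at most a fraction $2^{84p}Q^{-p/14}$ of the points. Since $Q\ge n/(36p^2)$, cutting off all of them takes at least $2^{-85p}(n/p^2)^{p/14}$ inequalities.

*The final instance.* Add an item of capacity $2b_0$, with variable $x_*$, and raise the demand to $(2m+1)b_0$. For the resulting set $X$, the inequality
$$f\cdot x+3Lx_*\ge3L(m+1)$$
is valid. This is clear if $x_*>m$. If $x_*=m-\ell$ with $\ell\ge0$, the other items cover $(2\ell+1)b_0$. A minimal cover of $b_0$ has capacity below $2b_0$, so they contain $\ell+1$ disjoint covers of $b_0$, and (9) applies to each.

By (10), the point $(x^\theta,m)$ violates this inequality by more than $1/6$. Since $18L=108p$, either hypothesis of the theorem forces the relaxation to exclude all these points. Fixing $x_*=m$ turns each of its inequalities into a valid inequality for $X_0$, and the count above applies. ∎

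Theorem 1 does not extend to two constraints.

**Proposition 3.** *For every even $n$ there is a set $\{x\in\mathbb Z^n_+:Ax\ge d\}$, with two rows and positive integer data, for which every relaxation within $\ell_1$-distance less than $1/4$ of the convex hull needs at least $\exp(n/100)$ inequalities.*

*Proof.* Let $n=2p$ and $d=(6p,6p)$. For $i=1,\dots,p$, take a pair of items with columns $(3p+i,3p-i)$ and $(3p-i,3p+i)$. One unit never covers $d$, and three units always do. Two units cover $d$ exactly when they form a pair.

Let $S$ contain one item from each pair. Then $x(S)+2x(N\setminus S)\ge3$ is valid. The point $x^S=\frac5{2p}\sum_{i\in S}e_i$ violates it by $1/2$, so $x^S$ has distance at least $1/4$ from the hull.

Suppose that $S$ and $S'$ differ in a fraction $\phi\ge2/5$ of the pairs. The midpoint of $x^S$ and $x^{S'}$ is a nonnegative combination of pairs and of vectors $3e_i$, with total weight $\frac54\phi+\frac56(1-\phi)\ge1$. It therefore lies in the hull, and no valid inequality cuts off both points.

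By Hoeffding's inequality, at most a fraction $\exp(-p/50)$ of the sets differ from a given one in fewer than $2p/5$ pairs. Greedy selection gives at least $\exp(p/50)$ sets, any two of which differ in at least $2p/5$ pairs. Each of them needs its own inequality. ∎

## 6. Conclusion

For one cover constraint without upper bounds, polynomially many inequalities in the original variables describe the convex hull to any fixed absolute accuracy. The necessary degree of the polynomial is inversely proportional to the permitted error. In particular, every family of $O(n^2)$ inequalities, such as the lifted families of [15], leaves a worst-case error bounded away from zero. Both restrictions on the set matter: polynomial size is lost with a second constraint (Proposition 3) and, for packing, with 0/1 bounds [6].

Two quantitative questions remain. The constants in the exponents of Theorems 1 and 2 are far apart. Also, our bound on $C(\delta)$ is doubly exponential in a power of $1/\delta$, and we do not know whether $(n/\delta)^{O(1/\delta)}$ inequalities suffice.
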